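# Optimal Error Exponents for MCMC Distillation of Smooth Log-Sobolev Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

MCMC distillation trains a one-step sampler by repeatedly fitting it to a Langevin refinement of its own output. We ask how large the long-run error on a smooth, compactly supported test function can be when each fit is accurate to $\delta$ times the step size. The dimension $d\ge2$ is fixed, the steps vanish with divergent sum, and the target is log-Sobolev with a potential whose derivatives of order at least two are bounded. For Matérn MMD, under a fixed second-moment bound on the students, the worst-case error has exact order $\delta^{4/(d+4)}$ for every such target and every test with nonzero target mean. For Wasserstein, sliced Wasserstein and Riesz fitting, the error is at most linear in $\delta$ up to logarithms, with no stability assumption. We construct a target on which its order is exactly $\delta\log\log(1/\delta)$ for $W_1$ and $\delta\log^{(d-1)/2}(1/\delta)\log\log(1/\delta)$ for $\mathrm{SW}_1$, matching our general upper bounds. These results also determine the optimal convergence exponents under polynomial schedules.

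## 1 Introduction

Amortized MCMC (Li et al., 2017) replaces a long Markov chain by a generator trained on short runs of that chain. With an unadjusted Langevin (ULA) teacher $T_h$ and a discrepancy $D$, the student laws $\mu_n$ have residuals

$$\varepsilon_n=D(\mu_{n+1},\mu_nT_{h_n}).\tag{1}$$

Anonymous (2027) proves that $\varepsilon_n=o(h_n)$ gives weak convergence to a sufficiently regular log-Sobolev target $\pi$, provided the students satisfy uniform stability conditions. For $h_n\asymp n^{-a}$ and $\varepsilon_n/h_n=O(n^{-\gamma})$, Proposition A.1 of that paper bounds expectation errors, up to logarithms, by

$$n^{-\min\{\gamma,a/2\}\,\rho/(\rho+\omega)}.\tag{2}$$

Here $\rho$ is the log-Sobolev constant and $\omega$ is at least the Lipschitz constant of the score, so $\rho/(\rho+\omega)\le1/2$. No lower bound is given. We determine how far (2) can be improved.

Several other lines of work are relevant. Pauline et al. (2026) analyze an idealized distillation scheme with an exact Langevin teacher and exact Wasserstein updates. Markov perturbation theory gives linear error bounds under Wasserstein contraction (Huggins & Zou, 2017; Rudolf & Schweizer, 2018). Such contraction holds for semiconvex potentials whose drift draws all distant pairs of points together (Eberle, 2016; Lu, 2026). It fails for our main example, and it does not control residuals measured in sliced or kernel distances.

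For a student that never moves, the MMD residual per unit time tends to a kernel Stein discrepancy. Gorham & Mackey (2017) showed that such discrepancies can overlook diffuse, distant mass, and Kanagawa et al. (2022) proved Hölder upper bounds for Matérn-based versions. Our Matérn example is a quantitative use of the Gorham–Mackey mechanism.

Our contributions are the following.

- **Lower bounds.** We give a polynomial obstruction for Matérn MMD and logarithmic obstructions for $W_1$, $\mathrm{SW}_1$ and Riesz MMD. The examples satisfy the stability conditions of Anonymous (2027) uniformly in $\delta$.
- **Upper bounds.** For smooth log-Sobolev targets, we match the lower bounds up to constants for $W_p$, $\mathrm{SW}_1$ and Matérn MMD, and up to logarithms in the other cases. Only Matérn MMD needs a stability condition. Small constant steps are also covered.
- **Optimal exponents.** On this class of targets, the best exponent in (2) is $\min\{a,4\gamma/(d+4)\}$ for Matérn MMD and $\min\{a,\gamma\}$ for the other discrepancies.

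**Table 1:** Long-run error under Assumption 2.1, up to constants, with $\ell=\log(1/\delta)$. The last row assumes the moment bound (4).

| $D$ | Upper bound $\psi_D(\delta)$ | Lower bound | Target in the lower bound |
|---|---|---|---|
| $W_p$, $p>1$ | $\delta$ | same | standard Gaussian |
| $W_1$ | $\delta\log\ell$ | same | ridge target (6) |
| $\mathrm{SW}_1$ | $\delta\,\ell^{(d-1)/2}\log\ell$ | same | ridge target |
| $\mathrm{SW}_p$, $p>1$ | $\delta\,\ell^{(d-1)/2}\log\ell$ | $\delta$ | standard Gaussian |
| Riesz MMD | $\delta\,\ell^{d/4}\log\ell$ | $\delta\,\ell^{(d-1)/4}\log\ell$ | ridge target |
| Matérn MMD | $\delta^{4/(d+4)}$ | same | every target |

## 2 Background

**Targets.** Fix $d\ge2$ and let $\pi\propto e^{-U}$ on $\mathbb R^d$. Write $\langle x\rangle=(1+|x|^2)^{1/2}$, and let $B_R$ be the closed ball of radius $R$ about the origin. We identify absolutely continuous measures with their densities.

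**Assumption 2.1.** The potential $U$ is smooth, and $\nabla^kU$ is bounded for each $k\ge2$. For some $\rho>0$, the log-Sobolev inequality $\mathrm{KL}(\mu\|\pi)\le I(\mu\|\pi)/(2\rho)$ holds, where $I$ is relative Fisher information.

This asks for more derivatives than Anonymous (2027) does, which strengthens our lower bounds and restricts our upper bounds. Put $L=\sup\|\nabla^2U\|$.

**Teachers.** Let $P_t$ be the Langevin semigroup, with generator $\mathcal L=\Delta-\nabla U\cdot\nabla$ and adjoint $\mathcal L^*p=\Delta p+\operatorname{div}(p\nabla U)$. The ULA kernel is

$$T_hg(x)=\mathbb E\,g\big(x-h\nabla U(x)+\sqrt{2h}\,Z\big),\qquad Z\sim N(0,I).$$

We use two standard consequences of the log-Sobolev inequality (Otto & Villani, 2000; Bakry et al., 2014): entropy decay, $\mathrm{KL}(\mu P_t\|\pi)\le e^{-2\rho t}\mathrm{KL}(\mu\|\pi)$, and Talagrand's inequality, $\rho W_2^2(\mu,\pi)\le2\mathrm{KL}(\mu\|\pi)$.

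**Discrepancies.** We consider $W_p$ and $\mathrm{SW}_p$ for $1\le p<\infty$, where $\mathrm{SW}_p^p$ averages $W_p^p$ over uniformly random one-dimensional projections. The two MMDs are, up to normalization,

$$D^2(\mu,\mu')=\int|\widehat\mu-\widehat{\mu'}|^2\,\mathsf w(\xi)\,d\xi.\tag{3}$$

Riesz MMD has $\mathsf w=|\xi|^{-d-\alpha}$ with $0<\alpha<2$. Matérn MMD has $\mathsf w=(\lambda_0^2+|\xi|^2)^{-\nu-d/2}$ with fixed $\lambda_0,\nu>0$. Each student is assumed to have a finite $p$th moment for transport fitting and a finite $\alpha$th moment for Riesz fitting.

## 3 The Worst-Case Error

The stability conditions of Anonymous (2027) are $\sup_n\mathrm{KL}(\mu_nP_{t_0}\|\pi)<\infty$ for some $t_0$, and $\sup_n\mu_n(|\nabla U|)<\infty$. Appendix A.2 shows that together they are equivalent to

$$\sup_n\mu_n(|x|^2)\le M\tag{4}$$

for some finite $M$. Write $s_n=\sum_{j<n}h_j$.

**Definition 3.1.** Fix $f\in C_c^\infty(\mathbb R^d)$ and positive steps with $h_n\to0$ and $s_n\to\infty$. Set

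$$\mathcal E_D(\delta)=\sup\Big\{\limsup_{n\to\infty}|\mu_nf-\pi f|:\ \varepsilon_n\le\delta h_n\text{ for all large }n\Big\}.\tag{5}$$

For Matérn MMD only, the supremum is restricted to sequences satisfying (4) with a fixed $M>\pi(|x|^2)$.

This is the best long-run guarantee that the residual tolerance can provide. The bounds on $\mathcal E_D$ below hold for every such schedule and all sufficiently small $\delta$. Constants may depend on $U,D,f,M$ and $d$.

## 4 Lower Bounds for MCMC Distillation

### 4.1 A distant reservoir

Under (4), a student can spread mass of order $R^{-2}$ over a shell of radius $R$. Holding it there against the drift costs only $O(R^{-2-d/2})$ per unit time in Matérn MMD.

**Theorem 4.1 (Matérn fitting).** *Suppose Assumption 2.1 holds and $\pi f\ne0$. Then*

$$\mathcal E_{\rm Mat}(\delta)\ge c\,\delta^{4/(d+4)}.$$

*If the restriction (4) is removed, then $\mathcal E_{\rm Mat}(\delta)\ge|\pi f|$ for every $\delta>0$.*

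### 4.2 A ridge between two valleys

Write $x=(y,z)\in\mathbb R\times\mathbb R^{d-1}$. Choose $\varphi\in C^\infty([-1,1])$ such that

- $\varphi(\vartheta)=1-2\vartheta^2$ for $|\vartheta|\le1/4$;
- $\vartheta\varphi'(\vartheta)<0$ for $0<|\vartheta|\le1$;
- $\varphi(1)=1/5$ and $\varphi(-1)=1/3$.

The *ridge target* has any smooth potential satisfying

$$U(x)=\tfrac12|x|^2\varphi(y/|x|)\qquad(|x|\ge1).\tag{6}$$

**Theorem 4.2 (Logarithmic losses).** *The ridge target satisfies Assumption 2.1. For every $f\in C_c^\infty$ with $\pi f\neq0$,*

$$\mathcal E_{W_1}(\delta)\ge c\delta\log\ell,\qquad \mathcal E_{\mathrm{SW}_1}(\delta)\ge c\delta\,\ell^{(d-1)/2}\log\ell,\qquad \mathcal E_{\rm Riesz}(\delta)\ge c\delta\,\ell^{(d-1)/4}\log\ell.$$

*Each bound is achieved by a constant sequence $\mu_n=\mu$ with $|d\mu/d\pi-1|\le\sqrt\delta$.*

Far from the origin, the hyperplane $y=0$ repels the diffusion into two valleys with different return speeds. We show that the Poisson solution $u=\int_0^\infty(P_tf-\pi f)\,dt$ satisfies

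$$u(y,z)=-\pi(f)\,(2+\Phi(y))\log|z|+O(1)\qquad(|y|\le1,\ |z|\to\infty),\tag{7}$$

where $\Phi$ is the standard normal distribution function. Moving mass across the ridge at radius $R$ therefore has an effect amplified by $\log R$.

The student can do this as far out as $R\asymp\sqrt\ell$ while keeping its density positive. It can also spread the residual over a thin sheet of width $R$, which reduces its $\mathrm{SW}_1$ norm by the factor $R^{1-d}$. Measures concentrated near a hyperplane are a known way to separate $\mathrm{SW}_1$ from $W_1$; see Carlier et al. (2025).

### 4.3 Gaussian targets

Strong log-concavity does not restore a linear bound for $\mathrm{SW}_1$ or Riesz fitting.

**Proposition 4.3.** *Let $U=(y^2+\kappa|z|^2)/2$ with $\kappa\ge1$. If $\pi f\ne0$, then*

$$\mathcal E_{\mathrm{SW}_1}(\delta)\ge c\delta\,\ell^{\frac12(d-1-d/\kappa)},\qquad \mathcal E_{\rm Riesz}(\delta)\ge c\delta\,\ell^{\frac14(d-1-(d-1+\alpha)/\kappa)}.$$

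*If $\kappa=1$ and $\pi(yf)\neq0$, then $\mathcal E_D(\delta)\ge c\delta$ for every $W_p$ and $\mathrm{SW}_p$.*

Thus the $\mathrm{SW}_1$ error exceeds every constant multiple of $\delta$ as soon as $\kappa>d/(d-1)$. The results of this section are proved in Appendices A.3–A.5.

## 5 Upper Bounds and Optimal Rates

Let $\sigma=1$ for $W_p$ and $\mathrm{SW}_p$, let $\sigma=\alpha/2$ for Riesz MMD, and let $\sigma=-d/2$ for Matérn MMD.

**Theorem 5.1 (Finite-time bound).** *Under Assumption 2.1 there are $h_*,c>0$, depending only on $U$ and $D$, with the following property. Suppose $h_j\le h\le h_*$ and $\varepsilon_j\le\delta h_j$ for all $j$, where $0<\delta\le e^{-e}$. For Matérn MMD, assume (4). Otherwise, let $M$ satisfy $\mu_0(|x|\ge r)\le Mr^{-\sigma}$ for all $r\ge1$. Then for each $f\in C_c^\infty$,*

$$|\mu_nf-\pi f|\le C\big(\psi_D(\delta)+h+e^{-cs_n}\big),\qquad C=C(U,D,f,M).\tag{8}$$

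*Moreover, $\mathcal E_D(\delta)\le C\psi_D(\delta)$.*

Outside the Matérn case, a suitable $M$ always exists by Markov's inequality. For those discrepancies and the schedules of Definition 3.1, the condition $\varepsilon_n=o(h_n)$ alone gives weak convergence.

**Corollary 5.2 (Polynomial schedules).** *Suppose Assumption 2.1 holds, $h_n=\bar h(n+1)^{-a}$ with $0<a<1$, and $\varepsilon_n/h_n=O(n^{-\gamma})$ with $\gamma>0$. For Matérn MMD, assume (4) for some $M$. Then for each $f\in C_c^\infty$,*

$$|\mu_nf-\pi f|=O\big(n^{-a}+\psi_D(n^{-\gamma})\big)\le n^{-e_D+o(1)},$$

*where $e_D=\min\{a,4\gamma/(d+4)\}$ for Matérn MMD and $e_D=\min\{a,\gamma\}$ otherwise. For the standard Gaussian target and every $a,\gamma,D$, some such sequence and test have error at least $cn^{-e_D}$ for all large $n$.*

The proofs are in Appendices A.6–A.8. They apply the telescoping decomposition of Anonymous (2027) to tests cut off at a logarithmic radius. The mass beyond that radius is controlled through the residuals.

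## 6 Conclusion

For smooth log-Sobolev targets, the optimal polynomial exponents of Langevin distillation do not involve the mixing rate or the Lipschitz constant of the score. They do depend on the discrepancy: Matérn fitting has an exponent that deteriorates with dimension, whatever the fixed smoothness and bandwidth of the kernel.

The exact logarithmic factors for Riesz MMD and for $\mathrm{SW}_p$ with $p>1$ remain open. Our lower bounds limit guarantees based on population residuals. They do not assert that a particular optimizer produces the worst case.

## A Theoretical Details and Proofs

Assumption 2.1 is in force throughout. The positive constants $c,C$ may change from line to line.

### A.1 Controlling seminorms at large scales

Let $\mathcal N_D(G)$ be the least constant such that $|(\mu-\mu')G|\le\mathcal N_D(G)D(\mu,\mu')$ for all admissible laws. It is a seminorm that vanishes on constants. Put $\beta=0$ for $W_p$, $\beta=d-1$ for $\mathrm{SW}_p$, and $\beta=d/2$ for both MMDs.

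**Lemma A.1.** *There is an integer $N$ such that, for $R\ge1$ and smooth $G$:*

*(a) if $G$ is supported in $B_{2R}$, then $\mathcal N_D(G)\le CR^\beta\|G\|_{C^N}$;*

*(b) if $G$ is supported in $B_2$, then $\mathcal N_D(G(\cdot/R))\le CR^{-\sigma}\|G\|_{C^N}$.*

*Proof.* For $W_p$, we have $\mathcal N_D\le\operatorname{Lip}$. For the MMDs, Cauchy–Schwarz in (3) gives $\mathcal N_D(G)\le C\|G\|_{H^N}$ for large $N$. This proves (a) in these cases.

For $\mathrm{SW}_p\ge\mathrm{SW}_1$, let $G_\theta(s)$ be the integral of $G$ over the hyperplane $\theta\cdot x=s$. Polar Fourier inversion gives $G(x)=\int g_\theta(\theta\cdot x)\,d\theta$, where $d\theta$ is the uniform probability on the sphere and $\widehat g_\theta(r)=c_d|r|^{d-1}\widehat{G_\theta}(r)$. Thus

$$g_\theta'=K*(1-\partial_s^2)^{d+1}G_\theta,\qquad \widehat K(r)=ic_d\,r|r|^{d-1}(1+r^2)^{-d-1}.$$

Since $\widehat K\in H^1(\mathbb R)$, we have $K\in L^1$. Hence $\mathcal N_D(G)\le\sup_\theta\|g_\theta'\|_\infty\le CR^{d-1}\|G\|_{C^{2d+2}}$.

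For Matérn MMD, (b) follows from (a). Otherwise, dilating both laws by $1/R$ multiplies $D$ by $R^{-\sigma}$, which gives (b). ∎

For $W_1$, $\mathrm{SW}_1$ and the MMDs, $D(\mu,\mu')=\|\mu-\mu'\|_D$ for a norm on signed measures of mass zero. If $\int q=0$, then

$$\|q\|_D\le C\int\langle x\rangle|q|,\qquad \|q\|_{\rm Mat}\le C\|q\|_{L^2}.\tag{9}$$

The first bound follows from Kantorovich duality for the transport norms, and from $|\widehat q(\xi)|\le\min\{1,|\xi|\}\int\langle x\rangle|q|$ for the MMDs. The second follows from Plancherel's identity.

### A.2 Mixing and confinement

Write $g_t=P_tf-\pi f$. For each real $b$, the bound $|\mathcal L\langle x\rangle^b|\le C_b\langle x\rangle^b$ gives

$$e^{-C_bt}\langle x\rangle^b\le P_t\langle\cdot\rangle^b(x)\le e^{C_bt}\langle x\rangle^b.$$

**Lemma A.2.** *For $f\in C_c^\infty$, $t\ge0$ and $k\ge0$,*

$$|g_t(x)|\le C_U\|f\|_\infty\langle x\rangle e^{-\rho t},\tag{10}$$

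$$|\nabla^kg_t(x)|\le C_k\min\{1,\langle x\rangle e^{-\rho t}\},\tag{11}$$

$$|\nabla^kP_tf(x)|\le C_ke^{C_kt}\langle x\rangle^{-d}.\tag{12}$$

*The constant $C_U$ does not depend on $f$.*

*Proof.* We use coupling by change of measure (Arnaudon et al., 2006). Let $X$ be the diffusion from $x$, driven by a Brownian motion $\mathsf B$. Set

$$Y_t=X_t+(1-t)v,\qquad \Lambda_t=\big(\nabla U(Y_t)-\nabla U(X_t)-v\big)/\sqrt2,$$

and $Z_v=\exp(-\int_0^1\Lambda\cdot d\mathsf B-\frac12\int_0^1|\Lambda|^2dt)$. We have $|\Lambda_t|\le C|v|$ and $Y_1=X_1$. Girsanov's theorem gives, for bounded $g$,

$$P_1g(x+v)=\mathbb E[g(X_1)Z_v],\qquad \mathrm{KL}(\delta_{x+v}P_1\|\delta_xP_1)\le C|v|^2.$$

Convexity of KL in its second argument yields $\mathrm{KL}(\delta_xP_1\|\pi)\le C\langle x\rangle^2$. Entropy decay and Pinsker's inequality prove (10) for $t\ge1$, and the case $t\le1$ is trivial.

For $|v|\le1$, every $v$-derivative of $\Lambda$ has a deterministic bound independent of $x$. The derivatives of $Z_v$ are therefore bounded in $L^2$, and $|\nabla^kP_1g|\le C_k(P_1g^2)^{1/2}$. Taking $g=g_{t-1}$ proves (11) for $t\ge1$.

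Finally, differentiate the SDE in its initial point. Induction and Gronwall's inequality give the pathwise bounds $\|\nabla_x^kX_t\|\le C_ke^{C_kt}$ for $k\ge1$. Each derivative of $f$ is $O(\langle x\rangle^{-d})$, so the chain rule proves (12). This also gives (11) for $t\le1$. ∎

Consequently $u=\int_0^\infty g_t\,dt$ is smooth, and $u$ and its derivatives are $O(\langle x\rangle)$. It satisfies $\mathcal Lu=\pi f-f$ and $\pi u=0$.

The equivalence in Section 3 also follows. Under (4), convexity gives $\mathrm{KL}(\mu_nP_1\|\pi)\le C(1+M)$, and $|\nabla U|\le C\langle x\rangle$ bounds the score. Conversely, an entropy bound controls the second moment of $\mu_nP_{t_0}$ by Talagrand's inequality. The lower bound on $P_{t_0}\langle\cdot\rangle^2$ then controls that of $\mu_n$.

**Lemma A.3.** *There are a smooth $Q$ and constants $a_0,c_0,h_*>0$ such that*

$$Q\ge c|x|^2-C,\qquad |\nabla^kQ|\le C_k\langle x\rangle^{2-k}\ \ (k\ge0),\qquad \mathcal LQ\le C-c|x|^2,$$

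$$T_he^{a_0Q}\le e^{a_0(1-c_0h)Q}\qquad(0<h\le h_*).\tag{13}$$

*Proof.* The law $N(x,I)$ has relative entropy $U(x)+O(1)$ and Fisher information at most $2|\nabla U(x)|^2+C$. The Talagrand and log-Sobolev inequalities therefore give

$$c|x|^2-C\le U(x)\le C|\nabla U(x)|^2+C.$$

(See Chewi & Stromme, 2024, for the general link between log-Sobolev and gradient-domination inequalities.)

For a smooth probability density $\zeta$ supported in $B_1$ and small $\tau>0$, define

$$Q_0(x)=\int U(x+\tau\langle x\rangle v)\zeta(v)\,dv.$$

Then $Q_0\ge c|x|^2-C$ and $|\nabla Q_0-\nabla U|\le C\tau\langle x\rangle$. Fix $\tau$ small enough that $\nabla U\cdot\nabla Q_0\ge c|x|^2-C$.

After a change of variables, $Q_0(x)$ is the integral of $U(x')$ against the kernel $(\tau\langle x\rangle)^{-d}\zeta((x'-x)/(\tau\langle x\rangle))$. The $k$th $x$-derivatives of this kernel are $O(\langle x\rangle^{-d-k})$, and $|U|\le C\langle x\rangle^2$ on its support. This proves the derivative bounds, and hence the bound on $\mathcal LQ_0$.

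For a ULA step $Y$ from $x$, Taylor's formula gives

$$Q_0(Y)\le Q_0-h\nabla U\cdot\nabla Q_0+\sqrt{2h}\,\nabla Q_0\cdot Z+Ch^2\langle x\rangle^2+Ch|Z|^2.$$

Use $\log\mathbb Ee^{v\cdot Z+s|Z|^2}\le|v|^2+2ds$, valid for $0\le s\le1/4$. For small $a_0$ and $h_*$,

$$a_0^{-1}\log T_he^{a_0Q_0}\le Q_0-ch|x|^2+Ch+C(a_0+h)h\langle x\rangle^2\le(1-c_0h)Q_0+C_0h.$$

Take $Q=Q_0-C_0/c_0$. ∎

We decrease $h_*$ so that $h_*\le\min\{1,1/(2L),1/(2c_0)\}$.

**Exterior maximum principle.** Suppose that on $\{|x|\ge r\}$ we have $\mathcal LQ<0$, $\mathcal Lw\ge0$ and $w=O(|x|)$. Then $w\le\max_{|x|=r}w$ on that set. Indeed, for $\tau>0$ the function $w-\tau Q$ tends to $-\infty$ and has no interior maximum. Let $\tau\downarrow0$.

### A.3 Constant students and proof of Theorem 4.1

In this subsection $D$ is one of the four norms in (9). For a Schwartz probability density $p$,

$$\lim_{h\downarrow0}D(p,pT_h)/h=\|\mathcal L^*p\|_D.\tag{14}$$

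To see this, put $F_h=\mathrm{id}-h\nabla U$. For $h\le h_*$ it is a diffeomorphism with $\langle F_h(x)\rangle\asymp\langle x\rangle$, and every derivative of $F_h^{-1}(x)$ in $(h,x)$ grows at most polynomially. Hence

$$h\longmapsto pT_h=e^{h\Delta}\Big[\frac{p}{\det(I-h\nabla^2U)}\circ F_h^{-1}\Big]$$

is smooth from $[0,h_*]$ into Schwartz space. Its derivative at zero is $\mathcal L^*p$, so (9) gives (14). The constant sequence $\mu_n=p$ thus meets the tolerance in (5) whenever $\|\mathcal L^*p\|_D<\delta$.

*Proof of Theorem 4.1.* Let $\zeta$ be a smooth probability density supported in $\{1\le|x|\le2\}$. For large $R$, set

$$p=(1-m)\pi+mR^{-d}\zeta(\cdot/R),\qquad m=\frac{M-\pi(|x|^2)}{4R^2}.$$

Then (4) holds and $pf-\pi f=-m\,\pi f$. Since $\mathcal L^*\pi=0$, the function $\mathcal L^*p$ is supported in $B_{2R}$ and bounded by $CmR^{-d}$. By (9), $\|\mathcal L^*p\|_{\rm Mat}\le CmR^{-d/2}$.

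Taking $R$ to be a large multiple of $\delta^{-2/(d+4)}$ proves the first claim. For the second, take $m=1$ and $R$ sufficiently large. ∎

The other examples use the standard representation of stationary bias through a Poisson equation (Mattingly et al., 2010). The next lemma checks that the perturbed density stays positive.

**Lemma A.4.** *Fix $K\ge1$ and $b\in\mathbb R$. Suppose that for every large $R$ there is a smooth $q$ supported in $B_{KR}$ with*

$$\int q=0,\qquad\|q\|_\infty\le K,\qquad\|q\|_D\le KR^{-b},\qquad\Big|\int qu\Big|\ge J(R).$$

*Then for some $c_1>0$ and all small $\delta$, we have $\mathcal E_D(\delta)\ge\delta R^bJ(R)/(2K)$ at $R=c_1\sqrt\ell$. A constant student with $|d\mu/d\pi-1|\le\sqrt\delta$ achieves this bound.*

*Proof.* The function $F=q/\pi$ is smooth and compactly supported, with $\pi F=0$ and $\|F\|_\infty\le e^{CR^2}$. Let $v=\int_0^\infty P_tF\,dt$, so that $\mathcal Lv=-F$ and $\pi v=0$. By (10), $|v|\le e^{CR^2}$ on $B_{KR}$. The exterior maximum principle, applied to $\pm v$, extends this bound to $\mathbb R^d$.

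Set $\lambda=\delta R^b/(2K)$ and $p=(1+\lambda v)\pi$. For small $c_1$ and $\delta$, we have $\|\lambda v\|_\infty\le\sqrt\delta$. Thus $p$ is a probability density, and it is Schwartz by Lemma A.2 and the quadratic growth of $U$.

Moreover, $\mathcal L^*p=\lambda\pi\mathcal Lv=-\lambda q$ has norm at most $\delta/2$. Since $P_t$ is symmetric in $L^2(\pi)$,

$$pf-\pi f=\lambda\pi(vf)=\lambda\pi(Fu)=\lambda\int qu.\qquad∎$$

We apply the lemma to thin sheets. Take $\omega\in C_c^\infty(\mathbb R)$ and a smooth probability density $\zeta$ on $\mathbb R^{d-1}$ supported in $\{1\le|z|\le2\}$. For $R\geq1$, define

$$q_R(y,z)=\omega^{(d+1)}(y)\,R^{1-d}\zeta(z/R).\tag{15}$$

**Lemma A.5.** *These functions satisfy*

$$\|q_R\|_{W_1}\le C,\qquad\|q_R\|_{\mathrm{SW}_1}\le CR^{1-d},\qquad\|q_R\|_{\rm Riesz}\le CR^{(1-d)/2}.\tag{16}$$

*Proof.* One integration by parts in $y$ proves the first bound.

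For the second, fix a unit vector $\theta=(\theta_1,\theta')$ and a smooth 1-Lipschitz function $g$ on $\mathbb R$. Consider

$$I=\iint g(\theta_1y+R\theta'\cdot z)\,\omega^{(d+1)}(y)\zeta(z)\,dy\,dz.$$

As before, $|I|\le C$. Alternatively, move all $d+1$ derivatives from $\omega$ onto $g$, and then move $d$ of them onto $\zeta$ in the direction $\theta'/|\theta'|$. This gives $|I|\le C(R|\theta'|)^{-d}$. The set $\{|\theta'|\le s\}$ has spherical measure at most $Cs^{d-1}$. Summing over dyadic $s$, the average of $\min\{1,(R|\theta'|)^{-d}\}$ is $O(R^{1-d})$.

For the third, use $|\xi|\ge|\xi_1|$ in (3):

$$\|q_R\|_{\rm Riesz}^2\le C\int|\xi_1|^{d+2-\alpha}|\widehat\omega(\xi_1)|^2d\xi_1\int|\widehat\zeta(R\xi')|^2d\xi'\le CR^{1-d}.\qquad∎$$

### A.4 Proof of Theorem 4.2

**The assumption.** By homogeneity, all derivatives of (6) of order at least two are bounded. Also $x\cdot\nabla U\ge|x|^2/5$ for $|x|\ge1$. A smooth potential whose Hessian is bounded below, and which satisfies $x\cdot\nabla U\ge c|x|^2$ outside a ball, gives a log-Sobolev measure (Cattiaux et al., 2010, Corollary 2.1). So Assumption 2.1 holds.

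Write $r=|x|$ and $\vartheta=y/r$. To prove (7), we construct a function $H=O(\log r)$ with $\mathcal LH=-1+O(r^{-2})$ for large $r$.

**In the valleys.** Put $a_\pm=\varphi(\pm1)$. On $\{\pm\vartheta>0\}$, let

$$H_\pm=a_\pm^{-1}\log r+k_\pm(\vartheta),\qquad k_\pm'=\frac{2(1-\varphi/a_\pm)}{(1-\vartheta^2)\varphi'}.$$

At $\vartheta=\pm1$ the numerator vanishes and $\varphi'$ does not, so $k_\pm$ is smooth there. Since $x\cdot\nabla\vartheta=0$ and $|\nabla\vartheta|^2=(1-\vartheta^2)/r^2$,

$$\nabla U\cdot\nabla H_\pm=\varphi/a_\pm+\tfrac12(1-\vartheta^2)\varphi'k_\pm'=1.$$

Hence $\mathcal LH_\pm=-1+O(r^{-2})$ on $\{\pm\vartheta\ge1/8\}$.

In the cone $|\vartheta|\le1/4$, we have $U=(|z|^2-y^2)/2$ and $\mathcal L=\Delta+y\partial_y-z\cdot\nabla_z$. There,

$$H_+=3\log|z|+2\log y+c_+,\qquad H_-=2\log|z|+\log|y|+c_-.$$

Indeed, these expressions have the prescribed form and solve $\nabla U\cdot\nabla H_\pm=1$, which determines $k_\pm'$. The constants $c_\pm$ are still free.

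**Across the ridge.** In the same cone, define

$$H_0=(2+\Phi(y))\log|z|+A(y),\qquad A'(y)=e^{-y^2/2}\int_0^ye^{s^2/2}(1+\Phi(s))\,ds.$$

We have $\Phi''+y\Phi'=0$ and $A''+yA'=1+\Phi$. Therefore

$$\mathcal LH_0=-1+(d-3)(2+\Phi(y))|z|^{-2}.$$

Integration by parts gives $e^{-y^2/2}\int_0^ye^{s^2/2}ds=1/y+O(|y|^{-3})$. Together with the Gaussian tail bound for $\Phi$, this gives $A'=2/y+O(y^{-3})$ at $+\infty$ and $A'=1/y+O(|y|^{-3})$ at $-\infty$. We can thus choose $c_\pm$ so that $E_\pm=H_0-H_\pm$ satisfies

$$E_\pm=O(r^{-2}),\qquad\nabla E_\pm=O(r^{-3})\qquad\text{on }\{1/8\le\pm\vartheta\le1/4\}.$$

**Gluing.** Let $\Theta(\vartheta)$ be smooth, equal to one for $|\vartheta|\le1/8$ and to zero for $|\vartheta|\ge1/5$. Put $H=\Theta H_0+(1-\Theta)H_\pm$ on the respective half-spaces. Since $\mathcal L\Theta=O(1)$,

$$\mathcal LH=\Theta\mathcal LH_0+(1-\Theta)\mathcal LH_\pm+E_\pm\mathcal L\Theta+2\nabla\Theta\cdot\nabla E_\pm=-1+O(r^{-2}).$$

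Outside the support of $f$ we have $\mathcal Lu=\pi f$, so $\mathcal L(u+\pi(f)H)=O(r^{-2})$. Also $\mathcal Lr^{-2}=2\varphi r^{-2}+O(r^{-4})\ge cr^{-2}$ for large $r$. Apply the exterior maximum principle to $\pm(u+\pi(f)H)+Kr^{-2}$ with $K$ large. It shows that $u+\pi(f)H$ is bounded outside a ball, which proves (7).

**The student.** Take a nonzero $\chi_0\ge0$ in $C_c^\infty((-1,1))$ and set $\omega=(-1)^{d+1}\chi_0\Phi^{(d+1)}$. The functions (15) have bounded $L^1$ norm, so (7) gives

$$\int q_Ru=-\pi(f)\log R\int\chi_0\,(\Phi^{(d+1)})^2\,dy+O(1).$$

The integral on the right is positive. Apply Lemma A.4 with $J(R)=c\log R$ and, by (16), with $b=0$, $d-1$ and $(d-1)/2$ in turn. ∎

### A.5 Proof of Proposition 4.3

Let $S_t(y,z)=(e^ty,e^{\kappa t}z)$. Mehler's formula reads $P_tf(x)=F_t(S_{-t}x)$, where $F_t(x)=\mathbb Ef(x+\Xi_t)$ and the centered Gaussians $\Xi_t$ converge in law to $\pi$. The $F_t$ are uniformly Lipschitz and uniformly $O(\langle x\rangle^{-1})$. They converge pointwise to a function $F$ with $F(0)=\pi f$. Hence

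$$u_\infty(x)=\int_{\mathbb R}\big[F(S_{-s}x)-\pi(f)\mathbf 1_{s>0}\big]ds$$

is continuous away from zero. A change of variables gives $u_\infty(S_tx)=u_\infty(x)-t\,\pi f$.

In particular, $u_\infty(y,z)=-\pi(f)\log y+u_\infty(1,y^{-\kappa}z)$ for $y>0$. The function $y\mapsto\int u_\infty(y,z)\zeta(z)\,dz$ therefore grows logarithmically and is not a polynomial. Its $(d+1)$th distributional derivative is nonzero, so we can choose $\omega$ in (15) with $\int q_1u_\infty\ne0$.

Let $R=e^{\kappa\tau}$, and let $q$ be the pushforward of $q_1$ by $S_\tau$. As $\tau\to\infty$,

$$\int qu=\int_{-\tau}^\infty\!\int q_1(x)F_{s+\tau}(S_{-s}x)\,dx\,ds\longrightarrow\int q_1u_\infty.$$

Dominated convergence applies because the inner integral is $O(e^{-|s|})$. For $s\ge0$ this follows from $\int q_1=0$ and the Lipschitz bound. For $s<0$ it follows from the decay of $F_t$.

The measure $q$ is also the dilation of $q_{Re^{-\tau}}$ by $e^\tau$. Homogeneity and (16) give

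$$\|q\|_{\mathrm{SW}_1}\le CR^{-(d-1-d/\kappa)},\qquad\|q\|_{\rm Riesz}\le CR^{-(d-1-(d-1+\alpha)/\kappa)/2}.$$

Lemma A.4, with $J$ constant, proves the first claim.

For the second claim, let $\mu_n=N(\delta e_1,v_nI)$, where $v_0=1$ and

$$v_{n+1}=(1-h_n)^2v_n+2h_n.\tag{17}$$

Each student is its teacher translated by $\delta h_ne_1$, so $\varepsilon_n\le\delta h_n$. Since $v_n\to1$, the limiting error is $\delta|\pi(yf)|+O(\delta^2)$. ∎

### A.6 Tail control from the residuals

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one on $B_1$ and supported in $B_2$. Write $\chi_R=\chi(\cdot/R)$ and $\eta_j=\mu_{j+1}-\mu_jT_{h_j}$.

**Lemma A.6.** *Under the hypotheses of Theorem 5.1, for all $n$ and $R\ge1$,*

$$\mu_n(|x|\ge R)\le Ce^{-cR^2}+C\begin{cases}R^{-\sigma}(\delta+Me^{-cs_n}),&\sigma>0,\\ \delta^{4/(d+4)}+e^{-cs_n},&\text{Matérn MMD}.\end{cases}\tag{18}$$

*In the first case, $c$ and $C$ do not depend on $M$.*

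*Proof.* We may assume that $R$ exceeds a constant depending on $U$. Choose $r\asymp R^2$, with $r\ge1$, such that $Q\ge2r$ on $\{|x|\ge R\}$. Put $\lambda=a_0r$.

**A moving barrier.** Let $\phi$ be smooth and nondecreasing, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. Define

$$\phi_\lambda(s)=\int_0^\infty\phi(s+v)\lambda e^{-\lambda v}dv,\qquad V_{r'}=\phi_\lambda(Q/r')\quad(r'\ge r).$$

The derivatives of $\phi_\lambda$ are bounded uniformly in $\lambda$. It equals one on $[2,\infty)$ and is at most $e^{-\lambda/2}$ on $(-\infty,1/2]$. Integration by parts gives

$$\phi_\lambda''=\lambda(\phi_\lambda'-\phi')\le\lambda\phi_\lambda'.$$

Since $a_0r'\ge\lambda$, the map $v\mapsto\phi_\lambda((\log v)/(a_0r'))$ is therefore nondecreasing and concave. Jensen's inequality and (13) yield

$$T_hV_{r'}\le V_{r'/(1-c_0h)}.\tag{19}$$

**Its seminorm.** Choose a power of two $S\asymp\sqrt{r'}$ such that $V_{r'}=1$ outside $B_S$. Let $W=V_{r'}-V_{r'}(0)$. Lemma A.3 and the chain rule give $|\nabla^kW|\le C_kS^{-2}\langle x\rangle^{2-k}$ on $B_{2S}$. Decompose

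$$V_{r'}-1=(V_{r'}(0)-1)\chi_S+W\chi_1+\sum_{i=1}^{\log_2S}W(\chi_{2^i}-\chi_{2^{i-1}}).$$

Apply Lemma A.1(b) to each term at its own scale. Since $\sigma<2$,

$$\mathcal N_D(V_{r'})\le CS^{-\sigma}+CS^{-2}\sum_{i=0}^{\log_2S}2^{i(2-\sigma)}\le C(r')^{-\sigma/2}.$$

**Iteration.** Set $r_j=r\prod_{i=j}^{n-1}(1-c_0h_i)^{-1}$, so that $e^{c_0h_j}\le r_j/r_{j+1}\le2$. For any $k\le n$, iterating (19) gives

$$\mu_n(|x|\ge R)\le\mu_nV_r\le e^{-\lambda/2}+\mu_k(Q\ge r_k/2)+C\delta\sum_{j=k}^{n-1}h_jr_{j+1}^{-\sigma/2}.$$

The event $Q\ge r_k/2$ implies $|x|\ge c\sqrt{r_k}$. If $\sigma>0$, take $k=0$. The middle term is then at most $CMR^{-\sigma}e^{-cs_n}$, and the sum is $O(R^{-\sigma})$.

For Matérn MMD, put $r_*=\delta^{-4/(d+4)}$. If $r\ge r_*$, Markov's inequality and (4) already prove (18). Otherwise, let $k$ be the smallest index with $r_k\le r_*$. Either $k=0$ or $r_k\ge r_*/2$, so the middle term is at most

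$$CM/r_k\le C(r_*^{-1}+e^{-c_0s_n}).$$

Since $r_{j+1}\le r_*e^{-c_0(s_{j+1}-s_k)}$, the last term is at most $C\delta r_*^{d/4}=Cr_*^{-1}$. ∎

### A.7 Proof of Theorem 5.1

**One-step estimates.** We use the weak Euler expansion of Talay & Tubaro (1990). Let $\mathcal L_x=\Delta-\nabla U(x)\cdot\nabla$ have its drift frozen at $x$, and let $Y_s=x-s\nabla U(x)+\sqrt2\,\mathsf B_s$. Two applications of Itô's formula give

$$(T_hG-G-h\mathcal LG)(x)=\int_0^h(h-s)\,\mathbb E\,\mathcal L_x^2G(Y_s)\,ds.$$

For $s\le h_*$ and real $b$, we have $\mathbb E\langle Y_s\rangle^b\le C_b\langle x\rangle^b$. Thus, if the derivatives of $G$ of orders two to four are bounded by $K\langle x\rangle^b$, the remainder is at most $C_bKh^2\langle x\rangle^{b+2}$.

For $R\ge1$, put $G_t=\chi_Rg_t$ and $w(t)=\min\{1,Re^{-\rho t}\}$. The bound (11) gives three facts.

- Each spatial derivative of $G_t$ is bounded both by $Ce^{-\rho t}\langle x\rangle$ and by $Ce^{-\rho t}R^3\langle x\rangle^{-2}$.
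- The function $\partial_t^2G_t=\chi_R\mathcal L^2g_t$ is bounded by $Ce^{-\rho t}(\langle x\rangle\wedge R)^3$.
- The function $(\mathcal L-\partial_t)G_t=g_t\mathcal L\chi_R+2\nabla\chi_R\cdot\nabla g_t$ is bounded by $Cw(t)\mathbf 1_{|x|\ge R}$.

Using the remainder estimate with $b=1$ and $b=-2$, we obtain

$$|T_hG_t-G_{t+h}|\le Chw(t)\mathbf 1_{|x|\ge R}+Ch^2e^{-\rho t}(\langle x\rangle\wedge R)^3.\tag{20}$$

The same calculation without the cutoff, using (11), (12) and $d\ge2$, gives

$$|T_hg_t-g_{t+h}|\le Ch^2\min\{e^{-\rho t}\langle x\rangle^3,e^{Ct}\}.\tag{21}$$

**Choice of radius.** Let $\delta_*=\delta^{4/(d+4)}$ for Matérn MMD and $\delta_*=\delta$ otherwise. Put

$$\tau=\delta_*+h+e^{-c's_n},$$

where $c'>0$ is at most half of both $\rho$ and the constant $c$ in (18). We may assume that $\tau$ is below a fixed small constant, since otherwise (8) is trivial. Choose $R=K\sqrt{\log(1/\tau)}$, with $K$ fixed so that $e^{-cR^2}\le\tau^2$. Then $R\le K\sqrt\ell$.

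Let $k$ be the first index with $s_k\ge s_n/2$. For $k\le j\le n$, (18) gives $\mu_j(|x|\ge r)\le C(e^{-cr^2}+\tau)$ for all $r\ge1$. Hence, for fixed $b,m>0$,

$$\mu_j\big((\langle x\rangle\wedge R^b)^m\big)\le C(1+\tau R^{bm})\le C_{b,m}.\tag{22}$$

**Telescoping.** Write $t_j=s_n-s_j$. We have

$$\mu_{j+1}G_{t_{j+1}}-\mu_jG_{t_j}=\eta_j(G_{t_{j+1}})+\mu_j(T_{h_j}G_{t_{j+1}}-G_{t_j}).$$

By (11) and (22), $|\mu_kG_{t_k}|\le Ce^{-\rho t_k}\le C\tau$. By (22), the second-order terms in (20) sum to $O(h)$. Therefore, for $k\le i\le n$,

$$|\mu_iG_{t_i}|\le C\tau+\sum_{j=k}^{i-1}|\eta_j(G_{t_{j+1}})|+C\sum_{j=k}^{i-1}h_jw(t_{j+1})\,\mu_j(|x|\ge R).\tag{23}$$

Comparison with an integral gives $\sum_jh_jw(t_{j+1})\le C\log R$. Lemma A.1(a) and (11) give $\mathcal N_D(G_t)\le CR^\beta w(t)$. The first sum in (23) is thus at most $C\delta R^\beta\log R$.

**The cases $W_1$, $\mathrm{SW}_p$ and Riesz MMD.** Take $i=n$. By (18), the second sum is at most $C(\tau^2+\tau R^{-\sigma})\log R\le C\tau$. Replacing $G_0$ by $g_0=f-\pi f$ costs another $C\tau$. Since $R\le K\sqrt\ell$, this proves (8).

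**The case $W_p$ with $p>1$.** Only the first sum needs improvement. Both $|G_t|$ and $|\nabla G_t|$ are at most $Ce^{-\rho t}(\langle x\rangle\wedge R)$. Use the gradient bound when $|x-x'|\le1$ and the bound on values otherwise. This gives

$$|G_t(x)-G_t(x')|\le Ce^{-\rho t}(\langle x\rangle\wedge R)\,|x-x'|.$$

Integrate against an optimal coupling of student and teacher, with $x\sim\mu_{j+1}$. Hölder's inequality and (22) give $|\eta_j(G_t)|\le Ce^{-\rho t}\varepsilon_j$. The first sum is therefore $O(\delta)$.

**The Matérn case.** Let $i$ be the last index with $t_i\ge\rho^{-1}\log R$. For small $\tau$ we have $i\ge k$, because $t_k\ge(2c')^{-1}\log(1/\tau)-h_*$. Now

$$\sum_{j<i}h_jw(t_{j+1})\le C\int_{t_i}^\infty Re^{-\rho t}dt\le C.$$

The second sum in (23) is thus $O(\tau)$. Removing the cutoff at round $i$ costs $C\tau$, so

$$|\mu_ig_{t_i}|\le C\tau+C\delta R^{d/2}\log R.$$

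From $i$ to $n$, telescope with $g_t$ itself. Here $t_{j+1}<\rho^{-1}\log R$. For some fixed $b\ge d/2$, (12) gives

$$\mathcal N_D(g_{t_{j+1}})\le C\|P_{t_{j+1}}f\|_{H^N}\le CR^b,$$

and the right side of (21) is at most $Ch_j^2e^{-\rho t_{j+1}}(\langle x\rangle\wedge R^b)^3$. By (22),

$$|\mu_nf-\pi f|\le C\tau+C\delta R^b\log R.$$

The last term is $O(\delta^{4/(d+4)})$ because $R\le K\sqrt\ell$. This completes the proof of (8).

**The bound on $\mathcal E_D$.** Take a sequence admissible in (5). If $\sigma>0$, apply (18) from any sufficiently late round. It shows that eventually $\mu_n(|x|\ge r)\le M_0r^{-\sigma}$ for all $r\geq1$, with $M_0$ depending only on $U$ and $D$. For Matérn MMD, $M$ is already fixed. We may therefore restart (8) at arbitrarily late rounds with a constant independent of the sequence. Since $h_n\to0$ and $s_n\to\infty$, the limiting error is at most $C\psi_D(\delta)$. ∎

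### A.8 Proof of Corollary 5.2

**Upper bound.** After finitely many rounds, Lemma A.6 applies. For $\sigma>0$ it gives $\mu_n(|x|\ge r)\le Cr^{-\sigma}$ uniformly in $n$, and for Matérn MMD we have (4). Restart Theorem 5.1 at round $\lfloor n/2\rfloor$, with $h=O(n^{-a})$ and $\delta=O(n^{-\gamma})$. The transient term is $O(e^{-cn^{1-a}})$.

**Lower bounds.** Let $\pi=N(0,I)$. Start each construction at an index $n_0$ beyond which $h_n\le1/2$, and take $\mu_n=\pi$ before it. Let $f_0\in C_c^\infty$ be nonzero, nonnegative and radially nonincreasing.

*Order $n^{-a}$, for every $D$.* Take exact fits $\mu_n=N(0,v_nI)$, with (17) and $v_{n_0}=2$. Since $v_{n+1}-1=(1-h_n)^2(v_n-1)+h_n^2$, induction gives $v_n-1\ge h_n/2$. Also $v_n\to1$. The derivative of $v\mapsto\mathbb Ef_0(\sqrt vZ)$ at one is negative, so the error is at least $ch_n$ for large $n$.

*Order $n^{-\gamma}$, for transport and Riesz fitting.* Take $\mu_n=N(m_ne_1,v_nI)$ with the same $v_n$ and $m_n=(n+1)^{-\gamma}$. The student is its teacher translated by $m_{n+1}-(1-h_n)m_n=O(h_nm_n)$. Thus $\varepsilon_n=O(h_nm_n)$, using (9) for Riesz MMD. If $f$ is odd in $y$ and $\pi(yf)\ne0$, then $\mu_nf-\pi f\sim m_n\pi(yf)$.

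*Order $n^{-4\gamma/(d+4)}$, for Matérn fitting.* Put $m_n=(n+2)^{-4\gamma/(d+4)}$ and $\Gamma_n=N(0,m_n^{-1}I)$. Define

$$\mu_{n_0}=(1-m_{n_0})\pi+m_{n_0}\Gamma_{n_0},\qquad \mu_{n+1}=\mu_nT_{h_n}+m_{n+1}(\Gamma_{n+1}-\Gamma_nT_{h_n}).$$

The sequence $m_n$ decreases, and (17) preserves the condition $v\ge1$. By induction, $\mu_n-m_n\Gamma_n$ is a nonnegative combination of laws $N(0,vI)$ with $v\ge1$, of total mass $1-m_n$. In particular, $\mu_n$ is a probability measure.

Both $\Gamma_{n+1}$ and $\Gamma_nT_{h_n}$ have coordinate variance $m_n^{-1}(1+O(h_n))$. By scaling, their $L^2$ distance is $O(h_nm_n^{d/4})$. Hence (9) gives

$$\varepsilon_n=O(h_nm_n^{1+d/4})=O(h_nn^{-\gamma}).$$

The second moments satisfy $M_{n+1}\le(1-h_n)^2M_n+Ch_n$, so they are bounded. Finally, radial monotonicity and $\Gamma_nf_0\to0$ give

$$\pi f_0-\mu_nf_0\ge m_n(\pi f_0-\Gamma_nf_0)\ge cm_n$$

for large $n$. For each $D$, choosing the applicable example with the larger error proves the corollary. ∎
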